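# A Three-Quarters Law for Two-Step Iterative Shrinkage-Thresholding on $l_1$-Regularized Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** The two-step iterative shrinkage-thresholding algorithm (TWIST) and FISTA both combine a shrinkage step with momentum, but only FISTA came with an accelerated global guarantee. We ask what the best such guarantee for TWIST is on $l_1$-regularized least squares, measuring the error in function values at the thresholded iterate. If $A^TA$ has condition number at most $\kappa$, the best worst-case linear rate attainable with constant parameters is $1-\Theta(\kappa^{-3/4})$, uniformly in the dimension and in the regularization parameter. The exponent lies strictly between the value $1$ of ISTA and the value $1/2$ of optimal gradient methods. For arbitrary $A$, a fixed schedule of varying parameters gives the rate $O(1/k^{4/3})$. We also treat the monotone version of TWIST. With constant positive momentum its worst-case order is no better than that of ISTA, and with the customary tuning for ill-conditioned problems it can stall at a nonoptimal value in exact arithmetic.

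**Key words.** two-step iterative algorithms, shrinkage-thresholding, $l_1$ regularization, heavy ball method, global rate of convergence, lower bounds

**AMS subject classifications.** 90C25, 65F22, 65K05

## 1. Introduction

A standard way to recover a sparse signal from linear measurements is to solve

$$\min_{x\in\mathbb R^n}\{F(x)\equiv\|Ax-b\|^2+\lambda\|x\|_1\},\qquad\lambda>0.\tag{1.1}$$

Large instances are usually treated by methods built on the map

$$p_L(x)=\mathcal T_{\lambda/L}\Big(x-\tfrac2LA^T(Ax-b)\Big),\qquad \mathcal T_\tau(x)_i=(|x_i|-\tau)_+\operatorname{sgn}(x_i),$$

where $L>0$ and $L\ge2\lambda_{\max}(A^TA)$. Iterating $p_L$ gives the iterative shrinkage-thresholding algorithm (ISTA).

### 1.1. Background

There are two simple ways to add momentum to ISTA. The FISTA of Beck and Teboulle [3] applies $p_L$ at an extrapolated point, and improves the global rate from $O(1/k)$ to $O(1/k^2)$. When $A^TA$ has condition number $\kappa$, its variants need $O(\sqrt\kappa)$ iterations per digit of accuracy, against $O(\kappa)$ for ISTA [2, Chapter 10].

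The TWIST of Bioucas-Dias and Figueiredo [4] applies $p_L$ at the current point:

$$x_{k+1}=(1-\alpha)x_{k-1}+(\alpha-\beta)x_k+\beta p_L(x_k).\tag{1.2}$$

Its customary parameters are those that are optimal for linear systems,

$$\alpha=1+\rho^2,\qquad\beta=(1+\rho)^2,\qquad\rho=\frac{1-\sqrt\xi}{1+\sqrt\xi},\tag{1.3}$$

where $\xi=1/\kappa$, or $\xi$ is a small fixed number if $A$ is nearly singular. For the latter case [4] also proposes a monotone version, MTWIST.

Beck and Teboulle point out that no global nonasymptotic rate was available for TWIST [3, section 1.3]. In their experiments MTWIST is faster than ISTA and slower than FISTA, and in one run it appears to stop improving above the optimal value [3, section 5.2]. This raises a question: *on problem (1.1) itself, is the gap between TWIST and FISTA a matter of tuning, and what is the best rate that any tuning can guarantee?*

### 1.2. Contribution

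Let $\mathcal P_\kappa$ consist of all instances of (1.1), in all dimensions, together with a constant $L$ such that $(L/\kappa)I\preceq2A^TA\preceq LI$. For TWIST with constant parameters, define

$$E_k=\sup_{\mathcal P_\kappa,\ x_0\ne x^*}\frac{F(p_L(x_k))-F_*}{L\|x_0-x^*\|^2},\qquad q(\alpha,\beta,\kappa)=\limsup_{k\to\infty}E_k^{1/k}.\tag{1.4}$$

Our main result (Theorem 4.4) is that for every $\kappa\ge1$,

$$1-\frac{155}{\kappa^{3/4}}\ \le\ \inf_{\alpha,\beta\in\mathbb R}q(\alpha,\beta,\kappa)\ \le\ 1-\frac1{34\,\kappa^{3/4}}.\tag{1.5}$$

Thus TWIST does accelerate ISTA globally, but no constant tuning reaches the order $\sqrt\kappa$. The parameters that give the upper bound have $\beta$ of order $\kappa^{-1/2}$, whereas (1.3) has $\beta\approx4$.

The exponent comes from a stability threshold at $2-\alpha\asymp\beta^{3/2}$. Informally, the fastest oscillation of (1.2) has a period of order $\beta^{-1/2}$. During one period a component crosses the two thresholds of $\mathcal T$ a bounded number of times, and each crossing can add a fraction $O(\beta)$ to its energy. Energy therefore enters at rate $\beta^{3/2}$, and friction removes it at rate $2-\alpha$. Theorems 3.2 and 4.3 establish the two sides of this balance.

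For arbitrary $A$, the same analysis gives $O(1/k^{4/3})$ with varying parameters (Theorem 3.3). We prove no matching lower bound for varying parameters.

For MTWIST we show that the safeguard forfeits worst-case acceleration whenever $\alpha>1$ (Proposition 5.1). We also show that it does not ensure convergence to $F_*$ under the tuning (1.3) with $\xi\le10^{-2}$ (Theorem 5.2).

### 1.3. Some related results

Without the regularizer, (1.2) is Polyak's heavy ball method [15], which attains the order $\sqrt\kappa$ on quadratic functions. The analysis in [4] carries the spectral estimates of that case over to the shrinkage iteration.

For general smooth strongly convex functions, Lessard, Recht, and Packard [11] showed that Polyak's tuning can cycle. Ghadimi, Feyzmahdavian, and Johansson [6] proved global rates of the same order as for the gradient method. In the convex case their condition reads $\beta<2(2-\alpha)$ in our notation.

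The closest work is that of Goujaud, Taylor, and Dieuleveut [7]. They proved that every constant tuning either needs order $\kappa$ iterations on quadratics, or cycles on some smooth strongly convex function from some pair of starting points. Accelerated rates are known locally under additional smoothness [9], and related discretizations are studied in [13].

Problem (1.1) falls between the quadratic class and the general class, and (1.5) shows that it has an exponent of its own. To our knowledge, neither inequality in (1.5) was known.

### 1.4. Outline of the paper

Section 2 rewrites TWIST as a heavy ball method and proves the inequality on which the analysis rests. Section 3 derives the global rates, section 4 proves the lower bound, and section 5 treats MTWIST.

**Notation.** We write $x^*$ for a minimizer of $F$, $F_*=F(x^*)$, $R=\|x_0-x^*\|$, and $r_+=\max\{r,0\}$. Unmarked norms are Euclidean. Numerical constants have not been optimized.

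## 2. The ingredients of the analysis

### 2.1. The two algorithms

> **TWIST**
>
> **Input:** $L$, $\alpha$, $\beta$.
>
> **Step 0.** Choose $x_0\in\mathbb R^n$ and set $x_1=p_L(x_0)$.
>
> **Step k.** ($k\ge1$) Compute $x_{k+1}$ by (1.2).

> **MTWIST**
>
> **Input and Step 0.** As in TWIST.
>
> **Step k.** ($k\ge1$) Let $z_k$ be the right-hand side of (1.2). Set $x_{k+1}=z_k$ if $F(z_k)\le F(x_k)$, and $x_{k+1}=p_L(x_k)$ otherwise.

Dividing $F$ by $L$ changes neither method. In all proofs we therefore take $L=1$ and write

$$F(x)=\tfrac12\langle x,Hx\rangle-\langle c,x\rangle+\lambda\|x\|_1+\text{const},\qquad p(x)=\mathcal T_\lambda((I-H)x+c),\tag{2.1}$$

where $H=2A^TA\preceq I$ and $c=2A^Tb$. Every pair $(H,c)$ with $0\prec H\preceq I$ arises from some $(A,b)$.

*Remark 2.1.* We measure the error at $p_L(x_k)$, which the method computes anyway, because $F(x_k)-F_*$ cannot be bounded in terms of $LR^2$. Indeed, $H=I$ and $c=0$ give $x_2=(1-\alpha)x_0$ however large $\lambda$ is. Since $F(p_L(x))\le F(x)$, our lower bounds hold for $F(x_k)$ as well.

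### 2.2. A smooth model

Put $B=(I-H)^{1/2}$, so that $\|B\|\le1$. Let $y^*=Bx^*$ and

$$\varphi(y)=\min_x\Big\{F(x)+\tfrac12\|Bx-y\|^2\Big\}-F_*.\tag{2.2}$$

Up to the substitution $y=Bx$, this is the minimized surrogate functional of [5], also known as the forward-backward envelope [14]. We recall its properties.

**Lemma 2.1.** *The function $\varphi$ is convex, its gradient is $1$-Lipschitz, and $\min\varphi=\varphi(y^*)=0$. Moreover,*

$$\varphi(y)=\tfrac12\|y\|^2-\tfrac12\|\mathcal T_\lambda(By+c)\|^2+\text{const},\tag{2.3}$$

$$\nabla\varphi(Bx)=B(x-p(x)),\qquad F(p(x))-F_*\le\varphi(Bx).\tag{2.4}$$

*If $H\succeq I/\kappa$, then $\|y-y^*\|^2\le2\kappa\varphi(y)$.*

*Proof.* The expression minimized in (2.2) is jointly convex, so $\varphi$ is convex. Clearly $\varphi\ge0=\varphi(y^*)$. As $H+B^2=I$, that expression equals

$$\tfrac12\|x\|^2-\langle By+c,x\rangle+\lambda\|x\|_1+\tfrac12\|y\|^2+\text{const}.$$

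Its minimizer is $\mathcal T_\lambda(By+c)$, which gives (2.3) and the inequality in (2.4). The function subtracted in (2.3) is convex, and its gradient $B\mathcal T_\lambda(By+c)$ is $\|B\|^2$-Lipschitz. This gives the formula for $\nabla\varphi$. Since both $\varphi$ and $\frac12\|\cdot\|^2-\varphi$ are convex, $\nabla\varphi$ is $1$-Lipschitz. If $H\succeq I/\kappa$, then $\varphi$ is strongly convex with modulus $1-\|B\|^2\ge1/\kappa$. ∎

We shall use the following standard consequences [12, Theorem 2.1.5]:

$$\tfrac12\|\nabla\varphi(y)\|^2\le\varphi(y)\le\tfrac12\|y-y^*\|^2,\qquad\langle\nabla\varphi(y),y-y^*\rangle\ge\varphi(y)+\tfrac12\|\nabla\varphi(y)\|^2.\tag{2.5}$$

### 2.3. A corrected trapezoidal rule

The trapezoidal rule recovers the increments of a quadratic function exactly from its gradient. For a general smooth convex function, its error is of the order of the squared step. We show that for $\varphi$ the error is bounded by a telescoping term plus the product of the step and the *change* of the step. Correcting an energy by small terms is a familiar device for the Störmer–Verlet scheme [8]. Here the correction depends on the sign pattern.

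Let $s(y)=\operatorname{sgn}\mathcal T_\lambda(By+c)\in\{-1,0,1\}^n$, and define

$$\chi(y,v)=\frac18\sum_{i=1}^n\big(s_i(y)(Bv)_i\big)_+^2,\qquad\psi(y,v)=\varphi(y)-\tfrac12\langle\nabla\varphi(y),v\rangle-\chi(y,v).$$

**Lemma 2.2.** *For all $y,v,w\in\mathbb R^n$,*

$$\psi(y+w,w)-\psi(y,v)\le\tfrac12\langle\nabla\varphi(y),v+w\rangle+\tfrac14\|v\|\,\|w-v\|,\tag{2.6}$$

$$\tfrac12\varphi(y)-\tfrac38\|v\|^2\le\psi(y,v)\le\tfrac32\varphi(y)+\tfrac14\|v\|^2.\tag{2.7}$$

*Proof.* Consider the defect

$$D=\varphi(y+w)-\varphi(y)-\tfrac12\langle\nabla\varphi(y+w)+\nabla\varphi(y),w\rangle.$$

By (2.3), $\varphi$ is a quadratic function plus the $2n$ terms $-\frac12r_+^2$, where $r=\pm(By+c)_i-\lambda$. The quadratic function contributes nothing to $D$. If one of the other terms has argument $r$ at $y$ and $r'$ at $y+w$, it contributes

$$\tfrac12(r_+r'-r'_+r)\le\tfrac18(r'-r)_+^2\big(\mathbf 1_{r'>0}-\mathbf 1_{r>0}\big).$$

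To check this inequality, note that both sides vanish if $r,r'$ are both positive or both nonpositive. If $r'\le0<r$, the left side is nonpositive and the right side is zero. If $r\le0<r'$, the inequality reads $4r'|r|\le(r'+|r|)^2$.

Now $r'-r=\pm(Bw)_i$, and $r>0$ exactly when $s_i(y)=\pm1$ with the corresponding sign. Summation gives $D\le\chi(y+w,w)-\chi(y,w)$, and hence

$$\psi(y+w,w)-\psi(y,v)\le\tfrac12\langle\nabla\varphi(y),v+w\rangle+\chi(y,v)-\chi(y,w).$$

The function $\chi(y,\cdot)$ is convex, and its gradient at $v$ has norm at most $\frac14\|v\|$. This proves (2.6).

For (2.7), use $0\le\chi(y,v)\le\frac18\|v\|^2$ together with $\frac12|\langle\nabla\varphi(y),v\rangle|\le\frac12\varphi(y)+\frac14\|v\|^2$, which follows from (2.5). ∎

## 3. Global rates of convergence for TWIST

We allow the parameters in Step k to depend on $k$, and write them as

$$\alpha_k=1+\frac{t_k-1}{t_{k+1}},\qquad\beta_k=\frac{\eta_k}{t_{k+1}}.\tag{3.1}$$

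Set $y_k=Bx_k$, $v_k=y_k-y_{k-1}$, and $g_k=\nabla\varphi(y_k)$. By (2.4),

$$v_1=-g_0,\qquad t_{k+1}v_{k+1}=(t_k-1)v_k-\eta_kg_k\quad(k\ge1).\tag{3.2}$$

As in [3, Lemma 4.1] and [6], we use the extrapolated error $u_k=y_k+(t_k-1)v_k-y^*$. With $\eta_0:=\eta_1$, define

$$a_k=\eta_{k-1}t_k,\qquad\psi_k=\psi(y_k,v_k),\qquad W_k=\tfrac12\|u_k\|^2+\tfrac12t_k^2\|v_k\|^2+2a_k\psi_k.$$

Both of our rates follow from the next recursion.

**Lemma 3.1.** *Suppose that $\eta_k>0$, $t_k\ge(1+\eta_k)^3$, and $0\le t_{k+1}-t_k\le\frac14$ for all $k\ge1$. Then for all $k\ge1$,*

$$W_{k+1}-W_k\le-\eta_k\varphi(y_k)-\tfrac12t_k\|v_k\|^2+2(a_{k+1}-a_k)\psi_k,\tag{3.3}$$

$$W_k\ge a_k\varphi(y_k),\qquad W_1\le(t_1^2+2\eta_1t_1)R^2\le2t_1^2R^2.\tag{3.4}$$

*Proof.* Abbreviate $\eta=\eta_k$, $g=g_k$, $v=v_k$, and put

$$d=(t_k-1)v+t_{k+1}v_{k+1},\qquad\nu=1+t_{k+1}-t_k\in[1,\tfrac54].$$

From (3.2) we obtain $u_{k+1}=u_k-\eta g$ and the identities

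$$\tfrac12\|u_{k+1}\|^2-\tfrac12\|u_k\|^2=-\eta\langle g,y_k-y^*\rangle-\tfrac\eta2\langle g,d\rangle,$$

$$\tfrac12t_{k+1}^2\|v_{k+1}\|^2-\tfrac12t_k^2\|v\|^2=-(t_k-\tfrac12)\|v\|^2-\tfrac\eta2\langle g,d\rangle.$$

We also have $t_{k+1}(v+v_{k+1})=d+\nu v$ and $t_{k+1}(v_{k+1}-v)=-\nu v-\eta g$. Therefore (2.6) yields

$$2a_{k+1}(\psi_{k+1}-\psi_k)\le\eta\langle g,d+\nu v\rangle+\tfrac\eta2\|v\|\big(\nu\|v\|+\eta\|g\|\big).$$

When these three relations are added, the terms in $d$ cancel. Using (2.5) and then maximizing over $\|g\|$, we get

$$\begin{aligned}W_{k+1}-W_k-2(a_{k+1}-a_k)\psi_k&\le-\eta\varphi(y_k)-\tfrac\eta2\|g\|^2+\eta(\nu+\tfrac\eta2)\|g\|\|v\|-\big(t_k-\tfrac{1+\eta\nu}2\big)\|v\|^2\\&\le-\eta\varphi(y_k)-\Big(t_k-\tfrac12\big[1+(\nu+\nu^2)\eta+\nu\eta^2+\tfrac14\eta^3\big]\Big)\|v\|^2.\end{aligned}$$

Since $\nu\le\frac54$, the square bracket is at most $(1+\eta)^3\le t_k$. This proves (3.3).

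The hypotheses imply $a_k\le t_k^2/3$, so the lower bound in (2.7) gives $W_k\ge a_k\varphi(y_k)$. Finally, $\|y_0-y^*\|\le R$ and (2.5) give $\|v_1\|\le R$ and $\|y_1-y^*\|\le R$. Hence $\|u_1\|\le t_1R$ and, by (2.7), $\psi_1\le R^2$. The bound on $W_1$ follows. ∎

We first apply the lemma with constant parameters.

**Theorem 3.2.** *Suppose that*

$$1<\alpha<2,\qquad0<\beta\le(2-\alpha)^{2/3}-(2-\alpha),\tag{3.5}$$

*and put $t=1/(2-\alpha)$ and $\eta=\beta t$. On every instance of (1.1), TWIST satisfies*

$$\sum_{k\ge1}\big(F(p_L(x_k))-F_*\big)\le\frac{2t^2}\eta LR^2.$$

*On every instance in $\mathcal P_\kappa$ and for every $k\ge1$,*

$$F(p_L(x_k))-F_*\le\frac{2t}\eta LR^2\Big(1-\frac1{2\kappa/\eta+4t}\Big)^{k-1}.\tag{3.6}$$

*In particular, the choice $\alpha=2-\frac18\kappa^{-3/4}$, $\beta=\frac18\kappa^{-1/2}$ gives*

$$F(p_L(x_k))-F_*\le16\sqrt\kappa\,LR^2\Big(1-\frac1{34\,\kappa^{3/4}}\Big)^{k-1}.\tag{3.7}$$

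*Proof.* Condition (3.5) says that $\eta>0$ and $t\ge(1+\eta)^3$. Since $a_k=\eta t$ is constant, (3.3) becomes

$$W_k-W_{k+1}\ge\eta\varphi(y_k)+\tfrac t2\|v_k\|^2.$$

Summing, and using (3.4) and (2.4), proves the first claim.

On $\mathcal P_\kappa$, Lemma 2.1 gives $\frac12\|u_k\|^2\le2\kappa\varphi(y_k)+t^2\|v_k\|^2$. With (2.7), it follows that

$$W_k\le(2\kappa+3\eta t)\varphi(y_k)+2t^2\|v_k\|^2\le(2\kappa/\eta+4t)(W_k-W_{k+1}).$$

This proves (3.6). The last choice of parameters corresponds to $\eta=\kappa^{1/4}\ge1$ and $t=8\eta^3\ge(1+\eta)^3$. ∎

When $\kappa$ is unknown or infinite, the parameters can be moved gradually along the curve $t=8\eta^3$.

**Theorem 3.3.** *Run TWIST with the parameters (3.1), where $t_k=(k+47)/6$ and $\eta_k=\frac12t_k^{1/3}$. On every instance of (1.1) and for every $k\ge1$,*

$$F(p_L(x_k))-F_*\le\frac{1750\,LR^2}{(k+46)^{4/3}}.$$

*Proof.* We have $t_k\ge8$ and $\eta_k\ge1$, so Lemma 3.1 applies. Since $1\ge\eta_{k-1}/\eta_k\ge1-1/(6t_k)$,

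$$0\le a_{k+1}-a_k=\tfrac16\eta_k+t_k(\eta_k-\eta_{k-1})\le\tfrac13\eta_k.$$

By (2.7), the last term of (3.3) is then at most $\eta_k\varphi(y_k)+\frac16\eta_k\|v_k\|^2$. Thus $W_k$ is nonincreasing, and $a_k\varphi(y_k)\le W_1\le80R^2$. It remains to use (2.4), $a_k\ge\frac12((k+46)/6)^{4/3}$, and $160\cdot6^{4/3}<1750$. ∎

## 4. The exponent 3/4 cannot be improved

We now show that the power $2/3$ in (3.5) is necessary. Problems in two variables suffice.

Given $\mu_+,\mu_-\in(0,1)$, define $h\in\mathbb R^2$ by

$$h_1=\sqrt{1-\max\{\mu_+,\mu_-\}},\qquad h_2=\operatorname{sgn}(\mu_--\mu_+)\sqrt{|\mu_+-\mu_-|}.$$

Consider (2.1) with

$$H=I-hh^T,\qquad\lambda=1,\qquad c=(2,1)^T-h_1h.\tag{4.1}$$

The eigenvalues of $H$ are $1$ and $\min\{\mu_+,\mu_-\}$.

**Lemma 4.1.** *The solution of (4.1) is $x^*=(1,0)^T$. Along (1.2), the numbers $\zeta_k=\langle h,x_k-x^*\rangle$ satisfy*

$$\zeta_{k+1}=\alpha\zeta_k-(\alpha-1)\zeta_{k-1}-\beta G(\zeta_k),\tag{4.2}$$

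*where $G$ is Lipschitz, $G(\zeta)=\mu_+\zeta$ on $[0,1]$, and $G(\zeta)=\mu_-\zeta$ on $[-1,0]$. Step 0 gives $\zeta_1=\zeta_0-G(\zeta_0)$. Moreover,*

$$F(p(x_k))-F_*\ge\tfrac12\min\{\mu_+,\mu_-\}\,h_1^2\min\{\zeta_k^2,1\}.\tag{4.3}$$

*Proof.* With $\zeta=\langle h,x-x^*\rangle$ we have $p(x)=\mathcal T_1((2,1)^T+\zeta h)$. For $|\zeta|\le1$ this equals $x^*+(h_1\zeta,(h_2\zeta)_+)^T$. In particular $x^*$ is a fixed point of $p$, hence the solution. The function $G(\zeta)=\zeta-\langle h,p(x)-x^*\rangle$ has the stated properties. The first component of $p(x)$ is monotone in $\zeta$, so $\|p(x)-x^*\|\ge h_1\min\{|\zeta|,1\}$. Strong convexity of $F$ gives (4.3). ∎

Let $\hat\zeta_k$ be the solution of (4.2) with $\hat\zeta_0=1$ and $\hat\zeta_1=1-\mu_+$, where the formulas $G(\zeta)=\mu_\pm\zeta$ are now used on the whole half-lines. For fixed $k$ and small $\varepsilon>0$, the start $x_0=x^*+\varepsilon h/\|h\|^2$ gives $\zeta_i=\varepsilon\hat\zeta_i\in[-1,1]$ for all $i\le k$. Hence (4.3) implies

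$$q(\alpha,\beta,\kappa)\ge\limsup_{k\to\infty}|\hat\zeta_k|^{2/k}\qquad\text{whenever }\mu_\pm\in[1/\kappa,1).\tag{4.4}$$

After a rescaling, the recurrence for $\hat\zeta_k$ belongs to a family of area-preserving maps studied in [1, 10], which is known to contain maps with unbounded orbits. We need an explicit growth rate, so we give a direct proof.

**Lemma 4.2.** *Let $j,j'\ge3$ be odd integers, and put*

$$\omega=\frac{2\pi}j,\qquad\omega'=\frac{2\pi}{j'},\qquad K=\frac{j+j'}2,\qquad\Lambda=\frac{\cos(\pi/j')}{\cos(\pi/j)}.$$

*Let $\{r_k\}$ satisfy*

$$r_{k+1}+r_{k-1}=\begin{cases}2r_k\cos\omega,&r_k\ge0,\\2r_k\cos\omega',&r_k\le0.\end{cases}\tag{4.5}$$

*Then $r_i\ge0\ge r_{i+1}$ for some $i$. For every such $i$ and every integer $s\ge0$,*

$$|r_{i+sK}|+|r_{i+sK+1}|=2\min\{r_i,-r_{i+1}\}\,\Lambda^s+|r_i+r_{i+1}|\,\Lambda^{-s}.\tag{4.6}$$

*Proof.* A sampled sinusoid with frequency in $(0,\pi)$ cannot keep a strict sign forever. So such an $i$ exists, and we may take $i=0$. Write $j=2l+1$ and $j'=2l'+1$, so that $K=l+l'+1$.

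The solution $P$ with $(P_0,P_1)=(1,-1)$ is given by

$$P_k=-\frac{\sin\omega'(k-\frac12)}{\sin(\omega'/2)}\quad(0\le k\le l'+2),\qquad P_{l'+1+k}=\frac{2\cos(\omega'/2)\sin\omega k}{\sin\omega}\quad(0\le k\le l+1).$$

It is negative for $1\le k\le l'$, zero at $l'+1$, and positive for $l'+2\le k\le K$. Also $(P_K,P_{K+1})=\Lambda(1,-1)$, so $P_{k+K}=\Lambda P_k$ by homogeneity.

The solution $Q$ with $(Q_{-1},Q_0,Q_1)=(1,0,-1)$ is given by

$$Q_k=-\frac{\sin\omega'k}{\sin\omega'}\quad(0\le k\le l'+1),\qquad Q_{l'+k}=\frac{\sin\omega(k-\frac12)}{2\cos(\omega'/2)\sin(\omega/2)}\quad(0\le k\le l+2).$$

It is negative for $1\le k\le l'$, positive for $l'+1\le k\le K-1$, and zero at $K$. Also $Q_{K+1}=-1/\Lambda$, so $Q_{k+K}=Q_k/\Lambda$.

These sign patterns give $P_kQ_k\ge0$ and $P_kQ_{k-1}\ge0$ for all $k\ge0$. A nonnegative combination of two solutions that never have opposite signs is again a solution. Put $\gamma=\min\{r_0,-r_1\}$ and $\gamma'=|r_0+r_1|$. Comparing initial values, we find

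$$r_k=\gamma P_k+\gamma'Q_k\ \text{ if }r_0+r_1\le0,\qquad r_k=\gamma P_k+\gamma'Q_{k-1}\ \text{ otherwise}.$$

In both cases (4.6) follows. ∎

**Theorem 4.3.** *Suppose that $0<\beta\le4$ and $0<2-\alpha\le\beta^{3/2}/3000$. Then $q(\alpha,\beta,\kappa)>1$ for all $\kappa\ge60$. Moreover, there is an instance in $\mathcal P_{60}$ with $n=2$ on which the recursion (1.2) yields $F(p_L(x_k))\to F_*$ only for a Lebesgue null set of pairs $(x_0,x_1)$.*

*Proof.* Put $\delta=2-\alpha<0.003$ and $\rho=\sqrt{1-\delta}$. Let $j_1$ be the least odd integer not smaller than $7/\sqrt\beta$, and let $j_2=2j_1-1$ and $j_3=2j_2-1$. Then

$$5\le j_1\le11/\sqrt\beta,\qquad j_2\le22/\sqrt\beta,\qquad j_3\le44/\sqrt\beta.$$

Define

$$\mu(j)=\frac{\alpha-2\rho\cos(2\pi/j)}\beta=\frac{(1-\rho)^2+4\rho\sin^2(\pi/j)}\beta.$$

This decreases with $j$. Using $\sin(\pi/j_3)\ge3/j_3$, we have

$$\mu(j_1)\le\frac{\delta^2}\beta+\frac{4\pi^2}{49}<1,\qquad\mu(j_3)\ge\frac{36\rho}{44^2}>\frac1{60}.$$

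In (4.1), take $\mu_+=\mu(j_2)$ and $\mu_-=\mu(j')$, where $j'\in\{j_1,j_3\}$ will be chosen below. Then $r_k=\rho^{-k}\hat\zeta_k$ solves (4.5) with $j=j_2$.

For either choice, the two odd integers are $J$ and $2J-1$ for some $J$ with $5\le J\le22/\sqrt\beta$. Since $\tan\theta\ge\theta$,

$$\frac{|\log\Lambda|}K=\frac2{3J-1}\int_{\pi/(2J-1)}^{\pi/J}\tan\theta\,d\theta\ge\frac{\pi^2(J-1)}{J^2(2J-1)^2}\ge\frac2{J^3}\ge\frac{\beta^{3/2}}{5324}>0.51\,\delta\ge\log\frac1\rho.$$

Consequently,

$$\rho^K\max\{\Lambda,\Lambda^{-1}\}>1.\tag{4.7}$$

Both $r_0$ and $r_1$ are positive. Let $i$ be the first index with $r_{i+1}\le0$. The pair $(r_i,r_{i+1})$ does not depend on $j'$. If $r_{i+1}<0$, choose $j'=j_3$, so that $\Lambda>1$. If $r_{i+1}=0$, choose $j'=j_1$, so that $\Lambda<1$. In either case the growing term of (4.6) has a positive coefficient. By (4.7), $\limsup|\hat\zeta_k|^{1/k}>1$, and (4.4) gives $q>1$.

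For the second claim, keep this instance and start (1.2) from any pair for which $F(p(x_k))\to F_*$. By (4.3), $\zeta_k\to0$, so $\rho^{-k}\zeta_k$ solves (4.5) for all large $k$. In view of (4.7), one of the two coefficients in (4.6) must vanish. Thus, for some $i$,

$$\zeta_i\,\zeta_{i+1}\,(\rho\zeta_i+\zeta_{i+1})=0.$$

Since $\alpha\ne1$, the map $(\zeta_{k-1},\zeta_k)\mapsto(\zeta_k,\zeta_{k+1})$ defined by (4.2) is a bijection of the plane with a Lipschitz inverse. Hence $(\zeta_0,\zeta_1)$ lies in a countable union of Lipschitz images of lines. This is a null set, and so is its preimage in the space of pairs $(x_0,x_1)$. ∎

We can now prove the main result.

**Theorem 4.4.** *The bounds (1.5) hold for every $\kappa\ge1$.*

*Proof.* The upper bound follows from (3.7). The lower bound is negative for $\kappa<60$, so let $\kappa\ge60$. We may assume $q=q(\alpha,\beta,\kappa)<1$. Put $\delta=2-\alpha$.

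Take $\mu_+=\mu_-=\mu\in[1/\kappa,1)$. The recurrence for $\hat\zeta_k$ is then linear, with characteristic polynomial

$$\pi_\mu(z)=(z-1)(z-1+\delta)+\beta\mu z.$$

Unless $\hat\zeta_1/\hat\zeta_0=1-\mu$ is a root, $\limsup|\hat\zeta_k|^{1/k}$ equals the largest modulus of a root. Now

$$\pi_\mu(1-\mu)=\mu\big[(\beta-1)(1-\mu)+\alpha-1\big]$$

vanishes for at most one $\mu>0$, except when $\alpha=\beta=1$. In that case $1-\mu$ is itself the largest root. By (4.4) and continuity, all roots of $\pi_\mu$ therefore have modulus at most $\sqrt q$, for every $\mu\in[1/\kappa,1]$.

The product of the roots is $1-\delta$, so $0<\delta<2$ and

$$1-q\le\delta.\tag{4.8}$$

From $\pi_1(1)>0$ and $\pi_1(-1)>0$ we get $0<\beta<4$. Theorem 4.3 then forces $\delta>\beta^{3/2}/3000$.

Next let $\varepsilon=2\beta/(\delta\kappa)$. If $\varepsilon\le\delta/2$, then

$$\pi_{1/\kappa}(1-\varepsilon)\le-\varepsilon\delta/2+\beta/\kappa=0<\pi_{1/\kappa}(1).$$

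So there is a root in $[1-\varepsilon,1)$, and $1-q\le2\varepsilon$. If $\varepsilon>\delta/2$, the same bound follows from (4.8). Combining the two estimates for $1-q$, we obtain

$$(1-q)^4\le\delta\Big(\frac{4\beta}{\delta\kappa}\Big)^3=\frac{64\beta^3}{\delta^2\kappa^3}\le\frac{24000^2}{\kappa^3}.$$

Since $\sqrt{24000}<155$, the result follows. ∎

## 5. Two examples for the monotone version

One might hope that the test in MTWIST removes the instability and keeps the speed. The following exact examples show that it guarantees neither.

### 5.1. Example 1: Every candidate is rejected

**Proposition 5.1.** *Let $\alpha>1$, $\beta\in\mathbb R$, $\kappa>1$, and $k\ge1$. If $E_k$ is defined as in (1.4) for MTWIST, then*

$$E_k\ge\frac1{2\kappa}\Big(1-\frac1\kappa\Big)^{2k+2}.$$

*In particular, taking $\kappa=2k+2$, the worst-case ratio over all instances of (1.1) is at least $1/(16(k+1))$.*

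*Proof.* Use components $x^{(0)},\dots,x^{(k)}$. Take $H=I/\kappa$, $\lambda\ge1$, and $c=(\lambda,\lambda-1,\dots,\lambda-1)^T$. Then $x^*=0$ and

$$F(x)-F_*=\frac{\|x\|^2}{2\kappa}+\sum_{i=1}^kx^{(i)}+2\lambda\sum_{i=0}^k(-x^{(i)})_+.$$

Put $\gamma=1-1/\kappa$. For $x\ge0$ we have $p(x)^{(0)}=\gamma x^{(0)}$ and $p(x)^{(i)}=(\gamma x^{(i)}-1)_+$ for $i\ge1$. Start ISTA from $x_0^{(0)}=S>0$ and $x_0^{(i)}=\gamma^{-1}+\dots+\gamma^{-i}$. Its iterates, their errors, and the candidates $z_i$ formed from them do not depend on $\lambda$.

For $1\le i\le k$, component $i$ falls from $1/\gamma$ to $0$ at iteration $i$. Hence $z_i^{(i)}=(1-\alpha)/\gamma<0$, and $F(z_i)-F_*\to\infty$ as $\lambda\to\infty$. For large $\lambda$, MTWIST therefore rejects all these candidates and coincides with ISTA. Thus $F(p(x_k))-F_*\ge\gamma^{2k+2}S^2/(2\kappa)$. Letting $S\to\infty$, with $\lambda$ chosen accordingly, completes the proof. ∎

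### 5.2. Example 2: Every candidate is accepted

**Theorem 5.2.** *Let $\alpha,\beta$ be given by (1.3) with $0<\xi\le10^{-2}$. There is an instance of (1.1) with an invertible diagonal $4\times4$ matrix $A$ and $L=2\lambda_{\max}(A^TA)$, and a nonempty open set of starting points, for which the values $F(x_k)$ of MTWIST decrease strictly to a limit larger than $F_*$.*

*Proof.* We construct an attracting cycle in one variable and show that each of its phases can be reached from Step 0. We then combine two phases so that their oscillations in $F$ cancel.

*A scalar cycle.* Here $\rho\ge9/11$, so $\delta:=1-\rho^2\le\rho/2$ and $\beta>3$. Let $\mu=1-3\rho/\beta\in[\frac14,1)$, and consider the objective $\frac\mu2x^2+|x|$. Then $p(x)=(1-\mu)x-\sigma(x)$, where $\sigma(x)$ is the projection of $(1-\mu)x$ onto $[-1,1]$. Since $\alpha-\beta=-2\rho$, the recursion (1.2) advances pairs of consecutive iterates by the map

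$$\Theta(x,x')=\big(x',\ \rho x'-\rho^2x-\beta\sigma(x')\big).$$

This is a homeomorphism of the plane that multiplies areas by $\rho^2$. It differs by a bounded term from the linear map $N(x,x')=(x',\rho x'-\rho^2x)$, whose eigenvalues are $\rho e^{\pm\mathrm i\pi/3}$. Put

$$X_0=\frac{\beta(\rho+\delta)}{\rho^2+\delta^2},\qquad X_1=\frac{\beta(\rho-\delta)}{\rho^2+\delta^2}.$$

From $\delta\le\rho/2$ we get $X_0>X_1>\beta/(3\rho)=1/(1-\mu)$. So $\sigma=\operatorname{sgn}$ near $\pm X_0$ and $\pm X_1$. The identities

$$\rho X_0-\delta X_1=\beta=\rho X_1+\delta X_0$$

now show that $X_0,X_1,-X_0,-X_1$ is a cycle of (1.2).

*Reaching each phase.* Let $Z$ be any of the four consecutive pairs of this cycle. Near $Z$, the map $\Theta^4$ is affine with linear part $N^4$. It therefore contracts a small open ellipse $U$ about $Z$ into itself, by the factor $\rho^4$. The basin $\mathcal B=\bigcup_{i\ge0}\Theta^{-4i}U$ is an increasing union of connected open sets, hence connected and open. As $\Theta^4\mathcal B=\mathcal B$, its area is infinite, so $\mathcal B$ is unbounded.

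For $Z_0\in\mathcal B$, put $Z_i=\Theta^{-i}Z_0$. Then $N^{i+1}Z_{i+1}-N^iZ_i=O(\rho^i)$, uniformly in $Z_0$. If $\|Z_0\|$ is large enough, $N^iZ_i$ thus converges to some $Y\ne0$. With $V=(\rho N^{-1})^4$, this gives

$$\rho^{4i}Z_{4i}-V^iY\to0.$$

The eigenvalues of $V$ are the nonreal cube roots of unity. So $V^3=I$, and the vectors $Y,VY,V^2Y$ span the plane and sum to zero. The linear form $x'-(1-\mu)x$ must take both signs on these three vectors. It is therefore unbounded above and below on the points $Z_{4i}\in\mathcal B$, and so is $x'-p(x)$. By connectedness, $\mathcal B$ contains a pair $(x_0,p(x_0))$.

Hence, for each phase, there is an open interval of starting points from which TWIST approaches the cycle in that phase, with an error that is uniformly $O(\rho^k)$.

*The instance.* Define $\mu'\in(0,\frac13)$ by $\beta\mu'=(1-\rho^{1/2})(1-\rho^{3/2})$, and take

$$H=\operatorname{diag}(\mu,\mu,\mu',1),\qquad c=(0,0,1+\mu',2)^T,\qquad\lambda=1.$$

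The solution is $(0,0,1,1)^T$, and TWIST acts on each component separately. Start the first two components in the intervals that belong to the phases $(X_0,X_1)$ and $(X_1,-X_0)$. Their joint contribution to $F(x_k)-F_*$ is $\Delta+O(\rho^k)$, where

$$\Delta=\tfrac\mu2(X_0^2+X_1^2)+X_0+X_1>0.$$

Start the fourth component near $1$. Its error obeys a linear recurrence with the double root $-\rho$, so it contributes $O(k^2\rho^{2k})=O(\rho^k)$.

Start the third component at $1+e_0$ with $e_0>0$. As long as its error $e_k$ is nonnegative, it contributes $\frac12\mu'e_k^2$ and obeys the linear recurrence with roots $\rho^{1/2}$ and $\rho^{3/2}$. For that recurrence, the differences $d_k=e_{k-1}-e_k$ satisfy

$$d_1=\mu'e_0,\qquad d_2=\big(\rho^2+\beta(1-\mu')\big)d_1\ge d_1,\qquad d_{k+1}-\rho^{1/2}d_k=\rho^{3/2}(d_k-\rho^{1/2}d_{k-1}).$$

It follows that $d_k\ge\mu'e_0\rho^{(k-1)/2}$. Thus $e_k$ decreases to $0$ and stays positive, and $e_{k-1}^2-e_k^2\ge d_k^2$. Altogether,

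$$F(x_{k-1})-F(x_k)\ge\big(\tfrac12\mu'^3e_0^2-C\big)\rho^{k-1}\qquad(k\ge1),$$

where $C$ depends neither on $e_0$ nor on the other starting components within their intervals. For all large $e_0$, the right-hand side is positive. MTWIST then accepts every candidate and coincides with TWIST, and $F(x_k)\downarrow F_*+\Delta$. ∎

The scalar problem in this proof belongs to $\mathcal P_4$. So for every $\kappa\ge100$, TWIST with the tuning (1.3) and $\xi=1/\kappa$ fails to converge on some instance in $\mathcal P_\kappa$, even when started by Step 0. Theorem 5.2 shows that a stall like the one reported in [3] is possible without rounding errors. We do not claim that a cycle caused that particular observation.

It remains open to find the sharp constant in the threshold $2-\alpha\asymp\beta^{3/2}$, and to decide whether another schedule of varying parameters can improve the exponent $4/3$ of Theorem 3.3.
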